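\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\adv}{adv}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}

\title{Consistency with Partial Labels and Adaptive Nearest Neighbors:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{emld} showed that PL A-$k$NN, an adaptive nearest-neighbors algorithm for partial labels, is Bayes consistent for label-aligned bags and that no algorithm is consistent in more general scenarios. Their proof passes through two Vapnik--Chervonenkis inequalities and a chain of finite-sample bounds. In this work, we give a direct proof whose only concentration step is one application of Hoeffding's inequality. It holds for every positive threshold constant and under weaker conditions on the other parameters. We also make explicit a convention on ties that the optimality claim needs.
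\end{abstract}

\section{Introduction}

In partial labels learning (PLL), the learner sees a bag of candidate labels for each training instance and must predict the true labels of new instances. A natural assumption, due to \citet{cour}, is that the bags are \emph{label-aligned}: at each instance, the labels most likely to appear in the bag are the labels most likely to be true.

\citet{emld} proposed the algorithm PL A-$k$NN for this setting, building on the binary rule of \citet{bdfm}. It visits the neighbors of a query in order and discards a label once its count falls too far behind the leader. Their main theorem (Theorem 3.1) states that the risk converges almost surely to the Bayes risk under label alignment, and that no algorithm is consistent in more general scenarios.

The only proof we know follows that of \citet{bdfm} and treats the elimination threshold as a confidence bound. It imports a relative Vapnik--Chervonenkis (VC) inequality \citep{cd10} and a uniform convergence theorem for empirical conditional probabilities \citep{bdfm}. It then defines the advantage of an instance, proves a query-specific rate, turns that rate into a risk bound, and passes to the limit.

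The proof given here uses the threshold as a waiting time. A label cannot trail by more than $k$ after $k$ neighbors, so nothing is eliminated until $k$ is at least a constant times $\log n$. For a given $k$, only the first $e^{O(k)}$ examples therefore matter. As these examples arrive, the query sees only $O(k^2)$ different sets of $k$ nearest neighbors in expectation, and each set close to the query is misleading with probability $e^{-\Omega(k)}$. The Borel--Cantelli lemma finishes the argument. Our contributions are as follows.

\begin{itemize}
\item We prove the consistency theorem without VC theory, advantages, or rates. Apart from basic probability, we use only Hoeffding's inequality and the Lebesgue differentiation theorem. The original proof also uses the latter.
\item The proof covers every threshold constant $c_1>0$, whereas the original takes $c_1>2\sqrt{8000\log 8}\approx 258$. It needs neither summable confidence parameters nor a linear number of iterations.
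\item The same two lemmas recover the query-specific rates of \citet{emld}.
\end{itemize}

Several ingredients have earlier sources. Conditioning on a boundary neighbor and applying Hoeffding's inequality is standard for a prescribed $k$ \citep{cd14}, as is deducing convergence of the risk from pointwise convergence \citep{dev81}. The count of neighbor sets is the classical calculation for records \citep{renyi}, used for almost sure limits by \citet{bn}. Almost sure pointwise convergence for slowly growing deterministic $k$ goes back to \citet{dev82}. Lemma~\ref{lem:run} isolates the deterministic step of \citet{emld}, and the use of two indistinguishable distributions for optimality is also theirs.

\section{Partial labels and the label-aligned condition}

\subsection{Preliminaries}

Let $\X$ be a finite dimensional normed space, $\Y$ a finite set of at least two labels, and $\cS=2^{\Y}$ the set of bags. Triples $(x_l,y_l,s_l)$, $l\ge1$, are drawn i.i.d.\ from a distribution $P$ on $\X\times\Y\times\cS$. At sample size $n$, an algorithm sees $(x_l,s_l)_{l\le n}$. The risk $\cR(h)=P(h(x)\ne y)$ of a classifier and the Bayes risk $\cR^*$ satisfy
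\begin{equation}\label{eq:risk}
\cR(h)-\cR^*=\int e(x,h(x))\,dP(x),\qquad e(x,y)=\max_{i\in\Y}P(i|x)-P(y|x).
\end{equation}
An algorithm is \emph{Bayes consistent} for $P$ if the risk of its classifier tends to $\cR^*$ almost surely.

\subsection{Label-aligned assumption}

Write $\cS_y$ for the set of bags that contain $y$. The most frequent and the most probable labels at $x$ are
\[
F(x)=\argmax_{y\in\Y}P(\cS_y|x),\qquad \Y^*(x)=\argmax_{y\in\Y}P(y|x).
\]
The distribution is \emph{label-aligned} if $F(x)=\Y^*(x)$ for all $x$. These sets may have several elements, and a bag need not contain the true label.

We say that $P$ has \emph{no split ties} if, for almost every $x$, the set $F(x)$ is either contained in $\Y^*(x)$ or disjoint from it. This holds for every label-aligned distribution. More generally, it holds whenever $F(x)$ is a single label at the instances where alignment fails.

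\section{The PL A-$k$NN algorithm}

The algorithm has a constant $c_1>0$, a confidence parameter $\delta_n\in(0,1)$, and a maximum number of iterations $1\le T_n\le n$. Put
\[
A_n=c_1\sqrt{\log(n|\Y|/\delta_n)}.
\]
Given a query $x$, order the $n$ examples by distance to $x$, with equal distances ordered by index. Let $\tau_y(n,k)$ be the number of bags among the first $k$ that contain $y$.

\begin{quote}
\textbf{PL A-$k$NN} \citep{emld}. Start with $\hat s=\Y$. For $k=1,\dots,T_n$, as long as $|\hat s|>1$, remove from $\hat s$ every $y$ with
\[
\max_{i\in\hat s}\tau_i(n,k)-\tau_y(n,k)\ge A_n\sqrt k .
\]
Return a label $h_n(x)\in\hat s$.
\end{quote}
Our theorems hold for any measurable rule that chooses among the surviving labels.

\subsection{Consistency of PL A-$k$NN}

The original theorem assumes that $\sum_n\delta_n<\infty$, that $\log(1/\delta_n)/T_n\to0$, and that $T_n\ge an$ for some $a\in(0,1]$. We need only the following consequence of these conditions:
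\begin{equation}\label{eq:par}
\lim_{n\to\infty}\frac{\log(n/\delta_n)}{T_n}=0 .
\end{equation}

\begin{theorem}\label{thm:main}
(Consistency) Let $c_1>0$, and let the parameters satisfy \eqref{eq:par}.
\begin{enumerate}
\item[(a)] For every distribution $P$, almost surely,
\begin{equation}\label{eq:freq}
P\bigl(\{x:h_n(x)\notin F(x)\}\bigr)\longrightarrow0 .
\end{equation}
Hence $\cR(h_n)\to\cR^*$ almost surely whenever $F(x)\subseteq\Y^*(x)$ for almost every $x$, and in particular for every label-aligned $P$.
\item[(b)] Let $P$ have no split ties, and suppose that PL A-$k$NN is not Bayes consistent for $P$. Then every algorithm that is Bayes consistent for $P$ fails to be so for some label-aligned distribution.
\end{enumerate}
\end{theorem}
\begin{proof} Given in Appendix~\ref{app:main}. \end{proof}

Part (a) contains the consistency statement of \citet{emld}. It also covers the values $c_1=0.5$ and $\delta_n=0.1$ of their experiments, provided that $T_n/\log n\to\infty$.

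Part (b) is their statement that no algorithm is consistent in more general scenarios, in the form given in their proof. That proof treats $F(x)$ and $\Y^*(x)$ as single labels wherever they differ, which is a special case of having no split ties. Some such convention is necessary: Appendix~\ref{app:ties} shows that the statement is false if split ties are allowed.

\subsection{Rates of convergence}

Rates play no part in our proof of Theorem~\ref{thm:main}, but they follow from the same lemmas. We recall the definitions of \citet{emld}. Let $B(x,r)$ be the closed ball, and let $r_p(x)=\inf\{r\ge0:P(B(x,r))\ge p\}$. For $p,\gamma>0$, the point $x$ is \emph{$(p,\gamma)$-salient} if $P(\cS_i|B)>P(\cS_j|B)+\gamma$ for all $i\in F(x)$, all $j\notin F(x)$, and all balls $B=B(x,r)$ of positive mass with $r\le r_p(x)$. Given $a\in(0,1]$, the \emph{advantage} $\adv(x)$ is the supremum of $p\gamma^2$ over such pairs with $p\le a$. It is $0$ if there is no such pair, and is set to $1$ if $F(x)=\Y$.

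\begin{theorem}\label{thm:rate}
(Query-specific convergence) Let $c_1\ge4$ and $T_n\ge an$. There is a constant $C$, depending only on $c_1$, such that if $\adv(x)>0$ and
\[
n\ge\frac{C}{\adv(x)}\max\Bigl\{\log\frac1{\adv(x)},\ \log\frac{|\Y|}{\delta_n}\Bigr\},
\]
then $h_n(x)\in F(x)$ with probability at least $1-\delta_n^2$. Moreover, $\adv(x)>0$ for almost every $x$.
\end{theorem}
\begin{proof} Given in Appendix~\ref{app:rate}. \end{proof}

For label-aligned bags, this is Theorem 3.2 of \citet{emld}.

\subsection{Robustness under relaxed label-aligned conditions}

Suppose that alignment holds outside a set $G$, and that $e(x,y)\le\theta$ for all $x\in G$ and $y\in F(x)$. Then \eqref{eq:risk} and \eqref{eq:freq} give $\limsup_n\cR(h_n)\le\cR^*+\theta P(G)$ almost surely. The limiting risk bound of \citet[Theorem 3.5]{emld} thus needs no separate argument.

\section{Conclusion}

PL A-$k$NN is consistent because it waits for at least logarithmically many neighbors before acting, and a query almost surely meets only finitely many misleading local neighborhoods of that size. The threshold need not be a valid confidence bound, and no VC inequality is required.

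\subsection*{Limitations}

The argument treats one query at a time. It does not give the finite-sample guarantee for all queries simultaneously that \citet[Theorem 3.3]{emld} state for a modified threshold.

\begin{thebibliography}{99}

\bibitem[Balsubramani et~al.(2019)]{bdfm}
A.~Balsubramani, S.~Dasgupta, Y.~Freund, and S.~Moran. An adaptive nearest neighbor rule for classification. In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1905.12717.

\bibitem[Barndorff-Nielsen(1961)]{bn}
O.~Barndorff-Nielsen. On the rate of growth of the partial maxima of a sequence of independent identically distributed random variables. \emph{Mathematica Scandinavica}, 9:383--394, 1961.

\bibitem[Chaudhuri and Dasgupta(2010)]{cd10}
K.~Chaudhuri and S.~Dasgupta. Rates of convergence for the cluster tree. In \emph{Advances in Neural Information Processing Systems}, 2010.

\bibitem[Chaudhuri and Dasgupta(2014)]{cd14}
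K.~Chaudhuri and S.~Dasgupta. Rates of convergence for nearest neighbor classification. In \emph{Advances in Neural Information Processing Systems}, 2014. arXiv:1407.0067.

\bibitem[Cour et~al.(2011)]{cour}
T.~Cour, B.~Sapp, and B.~Taskar. Learning from partial labels. \emph{Journal of Machine Learning Research}, 12:1501--1536, 2011.

\bibitem[Devroye(1981)]{dev81}
L.~Devroye. On the almost everywhere convergence of nonparametric regression function estimates. \emph{Annals of Statistics}, 9:1310--1319, 1981.

\bibitem[Devroye(1982)]{dev82}
L.~Devroye. Necessary and sufficient conditions for the pointwise convergence of nearest neighbor regression function estimates. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 61:467--481, 1982.

\bibitem[Errandonea et~al.(2026)]{emld}
N.~A. Errandonea, S.~Mazuelas, J.~A. Lozano, and S.~Dasgupta. Learnability with partial labels and adaptive nearest neighbors. In \emph{AISTATS}, 2026. arXiv:2603.15781.

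\bibitem[Heinonen(2001)]{hein}
J.~Heinonen. \emph{Lectures on Analysis on Metric Spaces}. Springer, 2001.

\bibitem[Hoeffding(1963)]{hoef}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[R\'enyi(1962)]{renyi}
A.~R\'enyi. Th\'eorie des \'el\'ements saillants d'une suite d'observations. \emph{Annales de la Facult\'e des Sciences de l'Universit\'e de Clermont}, 8:7--13, 1962.

\end{thebibliography}

\appendix

\section{Lemmas and proofs}

\subsection{Notation and standard results}

We write $\Pr$ for probability over the training sequence. For a fixed query $x$, the lead of label $i$ over label $j$ is
\[
W^{ij}_{n,k}=\tau_i(n,k)-\tau_j(n,k).
\]
We use two textbook results.

\emph{Hoeffding's inequality} \citep{hoef}. If $z_1,\dots,z_m\in[-1,1]$ are independent with means at least $\gamma$, then $\Pr(\sum_l z_l\le\gamma m-u)\le e^{-u^2/(2m)}$ for $u>0$.

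\emph{Lebesgue differentiation} \citep[Chapter 1]{hein}. Let $\mu$ be a Borel probability measure on a finite dimensional normed space, and let $f$ be bounded and measurable. For $\mu$-almost every $x$, all balls $B(x,r)$ with $r>0$ have positive mass, and the $\mu$-average of $f$ over $B(x,r)$ tends to $f(x)$ as $r\downarrow0$.

Apply the latter to the functions $P(\cS_y|\cdot)$. For almost every $x$, it gives $r>0$ and $\gamma\in(0,1]$ such that $P(B(x,r))>0$ and, for all $i\in F(x)$ and $j\notin F(x)$,
\begin{equation}\label{eq:margin}
P(\cS_i|B)-P(\cS_j|B)\ge\gamma\quad\text{for every ball $B=B(x,\rho)$ of positive mass with $0\le\rho\le r$.}
\end{equation}
Condition \eqref{eq:margin} extends to open balls, since these are increasing unions of closed balls.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first prove two lemmas. The first is deterministic.

\begin{lemma}\label{lem:run}
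Let $1\le K\le T_n$. Suppose that, for all $i\in F(x)$ and $j\notin F(x)$,
\[
W^{ij}_{n,k}>-A_n\sqrt k\quad(1\le k\le K)\qquad\text{and}\qquad W^{ij}_{n,K}\ge A_n\sqrt K .
\]
Then $h_n(x)\in F(x)$.
\end{lemma}

\begin{proof}
At any step, a leader of $\hat s$ survives. If $k\le K$ and that leader is outside $F(x)$, the first inequality shows that no label of $F(x)$ is removed. Thus $\hat s$ meets $F(x)$ throughout the first $K$ steps. If the algorithm stops before step $K$, its only surviving label is therefore in $F(x)$. Otherwise, by the second inequality, step $K$ removes every label outside $F(x)$.
\end{proof}

The second lemma indexes a set of $k$ nearest neighbors by its last member, which lets us treat all sample sizes at once.

\begin{lemma}\label{lem:count}
Fix $x$ and labels $i,j$ that satisfy \eqref{eq:margin} for some $r\ge0$ and $\gamma\in(0,1]$. For integers $t,k\ge1$ and $u>0$, let $E(t,k,u)$ be the event that $x_t\in B(x,r)$ and that, for some $n$, example $t$ is the $k$th neighbor of $x$ among the first $n$ examples and $W^{ij}_{n,k}\le\gamma k-2-u$. Then
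\[
\Pr\bigl(E(t,k,u)\bigr)\le\min\{1,k/t\}\;e^{-u^2/(2k)} .
\]
\end{lemma}

\begin{proof}
Put $d_l=\|x_l-x\|$ and $z_l=\mathbb{I}\{i\in s_l\}-\mathbb{I}\{j\in s_l\}$. In the infinite training sequence, the examples ranked ahead of example $t$ have indices
\[
J=\{l<t:d_l\le d_t\}\cup\{l>t:d_l<d_t\}.
\]
If example $t$ is the $k$th neighbor at sample size $n$, then the preceding neighbors are the $k-1$ smallest elements of $J$, whatever $n$ is. Since $z_t\ge-1$ and $\gamma\le1$, the event $E(t,k,u)$ implies both of the following:
\begin{enumerate}
\item[(i)] at most $k$ indices $l\le t$ satisfy $d_l\le d_t$;
\item[(ii)] $d_t\le r$, $|J|\ge k-1$, and the sum of $z_l$ over the $k-1$ smallest elements of $J$ is at most $\gamma(k-1)-u$.
\end{enumerate}

Call an index $m\le t$ \emph{near} if at most $k$ indices $l\le t$ satisfy $d_l\le d_m$. Applying this definition to a near index with largest $d_m$ shows that at most $k$ indices are near. By symmetry, all $t$ indices are equally likely to be near. Hence (i) has probability at most $\min\{1,k/t\}$.

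Now condition on $d_t$ and $J$, which determine whether (i) holds. Given $d_t$, the set $J$ records, separately for each $l\ne t$, whether $x_l$ lies in a given ball. The examples with $l\in J$ therefore remain independent, and each has the law $P$ conditioned on the closed or open ball of radius $d_t$ around $x$. If $d_t\le r$, their variables $z_l$ have means at least $\gamma$ by \eqref{eq:margin}. Hoeffding's inequality bounds the conditional probability of (ii) by $e^{-u^2/(2k)}$; for $k=1$, (ii) is impossible. Multiplying the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $x$, $r$, and $\gamma$ satisfying \eqref{eq:margin} and $P(B(x,r))>0$. Throughout, $(i,j)$ ranges over the finitely many pairs with $i\in F(x)$ and $j\notin F(x)$. For each pair, Lemma~\ref{lem:count} gives
\[
\sum_{k\ge1}\ \sum_{t\le\exp(k/c_1^2)}\Pr\bigl(E(t,k,\gamma k/4)\bigr)
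\le\sum_{k\ge1}k\Bigl(1+\frac{k}{c_1^2}\Bigr)e^{-\gamma^2k/32}<\infty .
\]
By Borel--Cantelli, almost surely none of these events occurs for $k\ge k_0$, where $k_0\ge8/\gamma$ is finite and random. If $k\ge c_1^2\log n$, then every index $t\le n$ appears in the inner sum. Therefore
\begin{equation}\label{eq:lead}
W^{ij}_{n,k}>\tfrac34\gamma k-2\ge\tfrac12\gamma k
\end{equation}
whenever $k\ge\max\{k_0,c_1^2\log n\}$ and the $k$th neighbor at sample size $n$ lies in $B(x,r)$.

Let $K_n=\lceil4A_n^2/\gamma^2\rceil$. By \eqref{eq:par}, $K_n=o(T_n)$, and so $K_n=o(n)$. By the strong law of large numbers, almost surely $B(x,r)$ contains at least $K_n$ of the first $n$ instances for all large $n$. For large $n$ we also have $K_n\le T_n$ and $A_n^2\ge c_1^2\log n\ge k_0$. The hypotheses of Lemma~\ref{lem:run} then hold with $K=K_n$:
\begin{itemize}
\item for $k<A_n^2$, trivially $W^{ij}_{n,k}\ge-k>-A_n\sqrt k$;
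\item for $A_n^2\le k\le K_n$, \eqref{eq:lead} gives $W^{ij}_{n,k}>\gamma k/2>0$, and $\gamma K_n/2\ge A_n\sqrt{K_n}$.
\end{itemize}

Thus, for almost every $x$, almost surely $h_n(x)\in F(x)$ for all large $n$. By Fubini's theorem, almost surely this holds for almost every $x$. Dominated convergence gives \eqref{eq:freq}, and \eqref{eq:risk} gives the statement about the risk.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By part (a) and the absence of split ties, $F(x)\cap\Y^*(x)=\emptyset$ on a set $D$ of positive mass. Define $P'$ by drawing $(x,s)$ from $P$ and then drawing $y$ uniformly from $F(x)$. This distribution is label-aligned. Let $e'$ be its excess-loss function as in \eqref{eq:risk}. On $D$, no label is optimal for both $P$ and $P'$. The two excess risks of any classifier therefore sum to at least the constant
\[
\int_D\min_{y\in\Y}\bigl(e(x,y)+e'(x,y)\bigr)\,dP(x)>0 .
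\]
The training sequence has the same law under $P$ and $P'$, so no algorithm is consistent for both.
\end{proof}

The proof also applies when equal distances are ordered by i.i.d.\ uniform tags attached to the examples. In Lemma~\ref{lem:count}, the rank of example $t$ among the first $t$ is then uniform. After conditioning on its tag as well, each example ranked ahead of it follows a mixture of the open-ball and closed-ball laws.

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\begin{proof}
We may assume $F(x)\ne\Y$. Put $L=\log(n|\Y|/\delta_n)$ and $v=n\adv(x)\le n$. The hypothesis gives $v\ge C\log2$ and
\[
L=\log v+\log\frac1{\adv(x)}+\log\frac{|\Y|}{\delta_n}\le\log v+\frac{2v}{C}.
\]
For $C$ large in terms of $c_1$, it follows that $L\ge1$ and $v\ge20c_1^2L=20A_n^2$. Choose a salient pair with $p\le a$ and $p\gamma^2\ge\adv(x)/2$. Then \eqref{eq:margin} holds with $r=r_p(x)$, and
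\[
K:=\lceil4A_n^2/\gamma^2\rceil\le5A_n^2/\gamma^2\le np/2\le T_n .
\]
The ball $B(x,r)$ has mass at least $p$. By the multiplicative Chernoff bound, it contains fewer than $np/2$ instances with probability at most $e^{-np/8}\le e^{-2L}\le\delta_n^2/4$.

By Lemma~\ref{lem:count}, each event $E(t,k,2\sqrt{kL})$ has probability at most $e^{-2L}=\delta_n^2/(n|\Y|)^2$. Their union over $t,k\le n$ and the at most $|\Y|^2/4$ pairs $(i,j)$ has probability at most $\delta_n^2/4$. Outside these two exceptional events, since $c_1\ge4$,
\[
W^{ij}_{n,k}>\gamma k-2-2\sqrt{kL}\ge\gamma k-A_n\sqrt k\qquad(1\le k\le K).
\]
As $\gamma K\ge2A_n\sqrt K$, Lemma~\ref{lem:run} gives $h_n(x)\in F(x)$.

Finally, almost every $x$ satisfies \eqref{eq:margin} for some $r,\gamma$ with $P(B(x,r))>0$. Such a point is $(p,\gamma/2)$-salient for $p=\min\{a,P(B(x,r))\}$, so its advantage is positive.
\end{proof}

\section{On ties in the optimality statement}\label{app:ties}

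This appendix shows that Theorem~\ref{thm:main}(b) fails if split ties are allowed, even with the parameter conditions and the disambiguation criterion of \citet[Appendix D]{emld}. It is not used in the proofs above.

Take $\Y=\{1,2\}$, $T_n=n$, and $\delta_n=(n+1)^{-2}$. Let $Q$ be the law of $(x,s)$ under which $x$ is a fixed point $x_0$ and the bag is $\{1\}$ or $\{2\}$ with equal probability. At $x_0$, the lead $W_k=W^{12}_{n,k}$ is a simple random walk that does not depend on $n$. If both labels survive, the criterion returns the label that leads at the step $k\le n$ maximizing $|W_k|/\sqrt k$.

By the law of the iterated logarithm, this ratio is almost surely unbounded, so it has a strict maximum at $k=n$ for infinitely many $n$. At those sample sizes the walk determines the output, and negating the walk swaps the output. Hence each label is returned infinitely often with probability at least $1/2$. It follows that PL A-$k$NN is inconsistent for every $P$ with observable law $Q$, unless the two labels are equally probable at $x_0$. In that case every algorithm is consistent.

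Now let $g_n$ predict $1$ if all $n$ instances equal $x_0$, all bags are singletons, and the two label counts differ by at most $n^{2/3}$. Otherwise let $g_n=h_n$. Under $Q$, almost surely $g_n\equiv1$ for all large $n$. Under any other observable law, the strong law of large numbers shows that almost surely $g_n=h_n$ for all large $n$. Thus $g_n$ is consistent whenever PL A-$k$NN is. It is also consistent for the distribution with observable law $Q$ and true label always $1$, where PL A-$k$NN fails. That distribution has the split tie $F(x_0)=\{1,2\}$, $\Y^*(x_0)=\{1\}$.

\end{document}
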